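# Equilibria of Multi-Task Distributionally Robust Inspection Games Can Need Linear and Semidefinite Systems of Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loizou (2016) describes the equilibria of a distributionally robust game by a multi-linear system with several variables per entry of the payoff matrix. We ask how far this system can be compressed when his inspection game is played on $n$ tasks at once. We assume that only the inspection costs are uncertain, that the employer is risk averse, and that the bound on the expected deviation of the payoff matrix is positive and small. The equilibrium marginals then form a polytope in $\mathbb R^{2n}$, for which his system yields $O(4^n)$ linear inequalities. We reduce this number to $O(n2^{n/2})$ and prove that, for suitable work costs, every linear or semidefinite description has size $2^{\Omega(n)}$. For the employer's risk premium with relative error $\delta\le 1/2$, the smallest such description has size between two fixed powers of $\min\{2^n,n/\delta\}$, up to constant factors. These bounds are unconditional. For arbitrary polynomial systems we exclude a polynomial-time construction unless $\mathrm P^{\#\mathrm P}\subseteq\exists\mathbb R$.

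## 1 INTRODUCTION

When two players take part in several complete information games at once and their payoffs add up, a Nash equilibrium (Nash, 1951) can be found one game at a time. The same is true in the Bayesian model of Harsanyi (1967) without private information. It is also true in the robust model of Aghassi and Bertsimas (2006), provided that each game has its own uncertainty set.

Loizou (2016) studied players who know the support and the mean of the payoff matrix, together with a bound on its expected $\ell_1$ deviation. Each player minimizes worst case Conditional Value at Risk (CVaR). Loizou rewrites every best response as a linear program and obtains a multi-linear system whose solutions project onto the equilibria. The system grows with the payoff matrix, even if that matrix depends on only a few uncertain parameters, as it does in his inspection game. More recently, Gangwani and Sinha (2026) gave complementarity systems and complexity results for data-driven risk-averse games, again in normal form.

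In this paper we show that this growth cannot be avoided by linear or semidefinite reformulations. We play the inspection game on $n$ tasks, with uncertain inspection costs, a risk-averse employer and a small positive deviation bound. Payoffs depend on only $2n$ probabilities. Nevertheless, for suitable work costs, every linear or semidefinite description of the equilibria has size $2^{\Omega(n)}$. Loizou's system is therefore optimal in this class up to the constant in the exponent. We also improve that constant, and we find the cost of approximating the employer's risk premium up to a polynomial.

Our bounds belong to the theory of extended formulations (Yannakakis, 1991; Gouveia et al., 2013). The deviation bound defines a norm closely related to the Chow parameters of threshold functions. Gopalan et al. (2015) proved #P-hardness results for the Chow polytope and deduced conditional obstacles to describing it. Our conditional theorem follows their line of thought.

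Our unconditional bounds pass through knapsack polytopes. For linear descriptions of these, Pokutta and Van Vyve (2013) proved a lower bound of $2^{\Omega(\sqrt n)}$, which Göös et al. (2018) raised to $2^{\Omega(n/\log n)}$. For semidefinite descriptions, the method of Lee et al. (2015) gives $2^{n^\alpha}$ with a small constant $\alpha>0$. The exponential bounds of Briët et al. (2015) come from counting and do not apply to knapsack polytopes. We obtain $2^{\Omega(n)}$ in the semidefinite case.

Several ingredients are borrowed. Parity constraints on an expander with constant-size gadgets come from Göös et al. Testing a factorization with a pseudo-expectation comes from Lee et al., and the pseudo-expectation is that of Grigoriev (2001). We also recall a 2026 OpenAI preprint announcing a $2^{\Omega(n)}$ semidefinite bound for the perfect matching polytope on $n$ vertices, whose dimension is of order $n^2$. We could not consult it or confirm its details. Its method may overlap with our Lemmas A.2 and A.3, and we claim no priority over it for those lemmas or for the knapsack corollary.

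Section 2 fixes notation and Section 3 introduces the game. Section 4 states the lower bounds. Section 5 gives the upper bounds and identifies the part of the ambiguity set that causes the difficulty. Section 6 contains an example and Section 7 concludes. The proofs are in the appendix.

## 2 NOTATION AND DEFINITIONS

We write $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf 1$ and the indicator vector of $T\subseteq[n]$ is $\mathbf 1_T$. For $a\in\mathbb R^n$ we put $a(T)=\sum_{j\in T}a_j$. A tilde marks an uncertain quantity, $\|\cdot\|_F$ is the Frobenius norm, and PSD means symmetric positive semidefinite.

Loizou's ambiguity set for the payoff matrix $\tilde P$ is
$$\mathcal F=\{Q:\ Q[\tilde P\in\mathcal U]=1,\ \ \mathbb E_Q[\operatorname{vec}\tilde P]=m,\ \ \mathbb E_Q\|\operatorname{vec}\tilde P-m\|_1\le s\},\tag{1}$$
where $\mathcal U$ is a polytope. For a loss $X$ and a risk level $\varepsilon\in(0,1]$,
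$$Q\text{-CVaR}_\varepsilon(X)=\min_{\zeta\in\mathbb R}\ \zeta+\tfrac1\varepsilon\,\mathbb E_Q[X-\zeta]^+ .$$

**Definition 2.1.** Let $\pi_i$ be the payoff of player $i$, averaged over the mixed strategies. A profile is an *equilibrium* if each player $i$ minimizes $\sup_{Q\in\mathcal F}Q\text{-CVaR}_{\varepsilon_i}(-\pi_i)$ given the strategies of the others.

**Definition 2.2.** A *semidefinite description of size $t$* of a set $C$ is a system of linear equations and one linear matrix inequality of order $t$ whose solution set projects onto $C$. The coefficients are arbitrary reals, and the numbers of variables and equations are unrestricted. The description is *linear* if the matrix is diagonal, so that it consists of $t$ linear inequalities.

Taking an affine image, or intersecting with an affine subspace, does not increase the size.

## 3 THE MULTI-TASK MODEL

An employee (player 1) chooses a set $S\subseteq[n]$ of tasks to shirk. At the same time an employer (player 2) chooses a set $T\subseteq[n]$ of tasks to inspect. Each player receives the sum over all tasks of the payoffs in Table 1.

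*Table 1: Payoffs from task $j$.*

| | Inspect | Do not inspect |
|---|---|---|
| Shirk | $(0,\ -\tilde h_j)$ | $(15,\ -15)$ |
| Work | $(15-g_j,\ 5-\tilde h_j)$ | $(15-g_j,\ 5)$ |

The wage 15, the value of work 20 and the intervals below come from Loizou's numerical experiment. Let $x_j$ and $y_j$ be the probabilities that task $j$ is shirked and inspected. Then
$$\pi_1=\sum_j\big[15-15x_jy_j-g_j(1-x_j)\big],\qquad \pi_2=\sum_j\big[5-20x_j+15x_jy_j-\tilde h_jy_j\big].\tag{2}$$
Only the marginals $(x,y)\in[0,1]^{2n}$ matter. We write $\mathcal E(g)$ for the set of equilibrium marginals.

### 3.1 Main Assumptions

The following hold throughout, unless we say otherwise.

**1st assumption:** *The work costs $g\in[8,12]^n$ are known.* The employee's risk level is then irrelevant.

**2nd assumption:** *In (1), $\mathcal U$ consists of the payoff matrices with $h\in[4,6]^n$, and $m$ corresponds to $h=5\cdot\mathbf 1$.*

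**3rd assumption:** *The employer's risk level $\varepsilon$ lies in $(0,1)$. The deviation bound per action pair, $\bar s=s/4^n$, satisfies $0<\bar s\le\min\{\varepsilon,1-\varepsilon\}$.*

### 3.2 The Equilibrium Polytope

If $h=5\cdot\mathbf 1+a$, then $\|\operatorname{vec}P-m\|_1=4^n\kappa(a)$, where
$$\kappa(a)=2^{-n}\sum_{T\subseteq[n]}|a(T)|.$$
This is a norm. Define
$$K_n=\{a:\kappa(a)\le1\},\qquad \rho_n(y)=\max_{a\in K_n}a^\top y,\qquad r=\frac{\bar s}{2\varepsilon}.$$

**Proposition 3.1.** *The employer's worst case CVaR equals his mean loss plus the risk premium $r\rho_n(y)$. Moreover,*
$$\mathcal E(g)=\Big\{\Big(\frac{5\cdot\mathbf 1+ra}{15},\ \frac g{15}\Big):\ a\in K_n,\ a^\top g=\rho_n(g)\Big\}.$$

Thus $\mathcal E(g)$ is an affine copy of a face of $K_n$.

## 4 LOWER BOUNDS FOR DESCRIBING THE EQUILIBRIA

In this section $c>0$ denotes an absolute constant.

**Theorem 4.1.** (Size of the Equilibrium Set) *For every sufficiently large $n$ there is a vector $g\in[9,12]^n$, with entries that are multiples of $2^{-n}$, with the following property. For all $\varepsilon$ and $s$ allowed by the 3rd assumption, every semidefinite description of $\mathcal E(g)$ has size at least $2^{cn}$.*

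The bound applies to every system for the equilibria that becomes linear or semidefinite once the employer's strategy is fixed, however it depends on that strategy. Indeed, fixing a strategy with marginals $g/15$ gives a description of $\mathcal E(g)$.

The system of Theorem 4.1 in Loizou (2016) is of this kind. With the employer's strategy fixed, its only remaining product is, in his notation, $(f^2)^\top Y^2(x^1)$. His constraints force $-f^2$ to be a matrix of $\mathcal U$, and by (2) the product is then affine in $(f^2,x^1)$. His system therefore gives a linear description of size $O(4^n)$.

Theorem 4.1 needs special work costs, since $\mathcal E(g)$ is a single point for generic $g$. The next result concerns the employer's objective and does not depend on $g$. We call $\hat\rho:[0,1]^n\to\mathbb R$ a *$\delta$-approximation* if $|\hat\rho-\rho_n|\le\delta\rho_n$ on $[0,1]^n$.

**Theorem 4.2.** (Size of the Risk Premium) *Let $n\ge1$ and $0\le\delta\le\frac12$. Every semidefinite description of the epigraph of a $\delta$-approximation has size at least*
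$$\tfrac14\min\{2^n,\ n/\delta\}^{c},$$
*where $n/0=\infty$.*

By comparison, the Euclidean norm has linear approximations of size $O(n\log(1/\delta))$ (Ben-Tal and Nemirovski, 2001).

For unrestricted polynomial systems our result is conditional. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of such a system.

**Theorem 4.3.** *Fix rational $\varepsilon$ and $\bar s$ allowed by the 3rd assumption. Suppose that a polynomial-time algorithm maps each rational $g\in[8,12]^n$ to a system of rational polynomial equations and inequalities whose solution set projects onto $\mathcal E(g)$. Then $\mathrm P^{\#\mathrm P}\subseteq\exists\mathbb R$.*

By Toda (1991), this would place the whole polynomial hierarchy in $\exists\mathbb R$. The construction behind Theorem 4.1 also has a consequence outside game theory.

**Corollary 4.4.** *For every sufficiently large $n$, some 0/1 knapsack polytope in $\mathbb R^n$ has no semidefinite description of size less than $2^{cn}$.*

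## 5 THE AMBIGUITY SET

The deviation bound in (1) is a sum over all entries of the payoff matrix. It can nevertheless be expressed with far fewer inequalities than there are entries.

**Proposition 5.1.** *The polytope $K_n$, the epigraph of $\rho_n$ over $[0,1]^n$ and every $\mathcal E(g)$ have linear descriptions of size $O(n2^{n/2})$.*

**Proposition 5.2.** *For $0<\delta\le\frac12$, the epigraph of some $\delta$-approximation has a linear description of size $O(n/\delta^2)$.*

Hence Theorems 4.1 and 4.2 are tight up to the value of $c$.

**Special Cases:** The difficulty disappears in Loizou's three special cases. It also disappears if the deviation bound is removed, or is imposed on the parameters instead of the matrix.

**Proposition 5.3.**

1. *If $\varepsilon=1$, or $s=0$, or the support is reduced to the mean, the only equilibrium marginals are $(\frac13\mathbf 1,\ g/15)$.*
2. *If the deviation bound is deleted from (1), the only equilibrium marginals are $(\frac{5+\theta}{15}\mathbf 1,\ g/15)$, where $\theta=\min\{1,(1-\varepsilon)/\varepsilon\}$.*
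3. *If it is replaced by $\mathbb E_Q\|\tilde h-5\cdot\mathbf 1\|_1\le\bar s$, the equilibrium marginals form a simplex with at most $n$ vertices.*

## 6 ILLUSTRATIVE EXAMPLE

**Four-Task Inspection Game.** Let $n=4$, $\varepsilon=\bar s=\frac14$ and $g=(12,12,12,9)$, so that $r=\frac12$. For every $a$,
$$a^\top g=\tfrac32\Big(\sum_{T\ne\{4\}}a(T)-a_4\Big)\le24\,\kappa(a).$$
Equality holds exactly when $a_4\le0$ and $a_j+a_4\ge0$ for $j=1,2,3$. By Proposition 3.1, the employer inspects with probabilities $(\frac45,\frac45,\frac45,\frac35)$, and the shirking probabilities fill the tetrahedron of Table 2.

*Table 2: Vertices of the equilibrium polytope.*

| Tail costs $5\cdot\mathbf 1+ra$ | Shirking probabilities |
|---|---|
| $(6,5,5,5)$ | $(\frac25,\frac13,\frac13,\frac13)$ |
| $(5,6,5,5)$ | $(\frac13,\frac25,\frac13,\frac13)$ |
| $(5,5,6,5)$ | $(\frac13,\frac13,\frac25,\frac13)$ |
| $\frac19(49,49,49,41)$ | $\frac1{135}(49,49,49,41)$ |

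In the last row the worst case *lowers* one inspection cost. This cancels part of the deviation in many entries of the payoff matrix, and so leaves room to raise the other costs. The equilibria are thus governed by the signs of the subset sums $a(T)$. The proof of Theorem 4.1 makes these signs encode parity constraints.

## 7 CONCLUSIONS

Under the assumptions of Section 3.1, the smallest linear or semidefinite description of the equilibria of the $n$-task inspection game has size $2^{\Theta(n)}$ in the worst case. Loizou's system can be compressed by a fixed power, but not to subexponential size within this class. The cause is that deviations are measured on the payoff matrix rather than on its parameters.

Two questions remain. Our constant $c$ is very small, and we do not know whether the exponent $\frac12$ of Proposition 5.1 is optimal. For general multi-linear systems we have only the conditional Theorem 4.3.

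## REFERENCES

Aghassi, M. and Bertsimas, D. (2006). Robust game theory. *Math. Program.*, 107.

Ajtai, M., Komlós, J. and Szemerédi, E. (1983). Sorting in $c\log n$ parallel steps. *Combinatorica*, 3.

Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European J. Combin.*, 9.

Briët, J., Dadush, D. and Pokutta, S. (2015). On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 153.

Erickson, J., van der Hoog, I. and Miltzow, T. (2020). Smoothing the gap between NP and ∃ℝ. *FOCS*.

Gangwani, B. and Sinha, A. (2026). Data-driven games with coherent risk measures. arXiv:2605.19302.

Goemans, M. (2015). Smallest compact formulation for the permutahedron. *Math. Program.*, 153.

Göös, M., Jain, R. and Watson, T. (2018). Extension complexity of independent set polytopes. *SIAM J. Comput.*, 47.

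Gopalan, P., Nisan, N. and Roughgarden, T. (2015). Public projects, Boolean functions, and the borders of Border's theorem. *EC*.

Gouveia, J., Parrilo, P. and Thomas, R. (2013). Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38.

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 259.

Harsanyi, J. (1967). Games with incomplete information played by "Bayesian" players, I. *Management Sci.*, 14.

Horowitz, E. and Sahni, S. (1974). Computing partitions with applications to the knapsack problem. *J. ACM*, 21.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, J., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*.

Loizou, N. (2016). Distributionally robust games with risk-averse players. arXiv:1610.00651.

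Nash, J. (1951). Non-cooperative games. *Ann. of Math.*, 54.

Pokutta, S. and Van Vyve, M. (2013). A note on the extension complexity of the knapsack polytope. *Oper. Res. Lett.*, 41.

Powers, R. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 16.

Toda, S. (1991). PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.*, 20.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43.

## APPENDIX

**Proof of Proposition 3.1:** Summing $|a_j|\le|a(T)|+|a(T\cup\{j\})|$ over the sets $T\not\ni j$ gives
$$\|a\|_\infty\le2\kappa(a).\tag{3}$$
Put $\tilde a=\tilde h-5\cdot\mathbf 1$. The set $\mathcal F$ consists of the distributions with $\|\tilde a\|_\infty\le1$, $\mathbb E\tilde a=0$ and $\mathbb E\kappa(\tilde a)\le\bar s$.

The employer's loss is its mean plus $X=\tilde a^\top y$. Taking $\zeta=0$ and using $\mathbb EX=0$,
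$$\text{CVaR}_\varepsilon(X)\le\frac{\mathbb E|X|}{2\varepsilon}\le\frac{\rho_n(y)\,\mathbb E\kappa(\tilde a)}{2\varepsilon}\le r\rho_n(y).$$
Now let $a\in K_n$ attain $\rho_n(y)$. Let $\tilde a$ equal $ra$ with probability $\varepsilon$ and $-\varepsilon ra/(1-\varepsilon)$ otherwise. This distribution has mean zero and $\mathbb E\kappa(\tilde a)\le2\varepsilon r=\bar s$. It satisfies the support constraint by (3) and the 3rd assumption. Its CVaR is $r\rho_n(y)$, which proves the first claim.

By (2), the employee maximizes $\sum_jx_j(g_j-15y_j)$. The employer maximizes the concave function $(15x-5\cdot\mathbf 1)^\top y-r\rho_n(y)$. So $y$ is a best response exactly when there is an $a\in K_n$ with $a^\top y=\rho_n(y)$ such that $y$ maximizes, over the cube, the linear function with coefficients
$$15x_j-5-ra_j .$$
Here $5+ra_j\in[4,6]$, by (3) and $r\le\frac12$.

Consider an equilibrium. If $y_j>g_j/15$, then $x_j=0$, which forces $y_j=0$. If $y_j<g_j/15$, then $x_j=1$, which forces $y_j=1$. Both are contradictions, so $y=g/15$. At this point the employee is indifferent. Since the point is interior, it is a best response exactly when all the coefficients above vanish. ∎

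The lower bounds rest on three lemmas. The first is the standard factorization theorem (Yannakakis, 1991; Gouveia et al., 2013).

**Lemma A.1.** *Let $C$ have a semidefinite description of size $t$. Let $p_i$ be points of $C$ and let $f_j$ be affine functions that are nonnegative on $C$. Then $f_j(p_i)=\operatorname{tr}(A_iB_j)$ for some PSD matrices $A_i,B_j$ of order $t+1$.*

*Proof.* After eliminating the equations, $C=\phi(\{u:M(u)\succeq0\})$ with $\phi$ and $M$ affine. Let $H$ be the range of a feasible $M(u)$ of maximum rank. Taking midpoints shows that every feasible $M(u)$ has its range in $H$. Restrict $u$ to the affine subspace where this holds, and restrict $M$ to $H$.

The system is now strictly feasible. Conic duality gives $f_j(\phi(u))=\operatorname{tr}(M(u)B'_j)+\mu_j$ with $B_j'\succeq0$ and $\mu_j\ge0$. Choose feasible $u_i$ with $\phi(u_i)=p_i$. Take $A_i=M(u_i)\oplus1$ and $B_j=B_j'\oplus\mu_j$, padded with zeros if necessary. ∎

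For a table $\xi\in\{-1,1\}^{k\times q}$ and pointers $p\in[q]^k$, write $\xi_p=(\xi_{1,p_1},\dots,\xi_{k,p_k})$. Expectations over $\xi$ and $p$ are uniform. For $z\in\{-1,1\}^k$ and $I\subseteq[k]$, write $z^I=\prod_{i\in I}z_i$.

**Lemma A.2.** *Let $A(\xi)$ be PSD matrices of order $t$, and put $\lambda=q^{1/4}$. There are PSD matrices $G_p$, with $t\times t$ blocks $G_p[I,J]$ indexed by $I,J\subseteq[k]$, such that*
$$\mathbb E\big[A(\xi)\mid\xi_p=z\big]=\sum_{I,J}\lambda^{-|I|-|J|}z^Iz^J\,G_p[I,J]\quad\text{for all }p,z,\tag{4}$$
$$\mathbb E_p\|G_p\|_F^2\le2^k\,\mathbb E_\xi\|A(\xi)\|_F^2.\tag{5}$$

*Proof.* First let $k=1$. Put $M=\mathbb EA(\xi)$ and $D_p=\mathbb E[\xi_pA(\xi)]$. The left side of (4) is $M+zD_p$, which is PSD for $z=\pm1$. Define symmetric matrices $U,V$ by
$$U\pm V=(M\pm D_p)^{1/2}.$$
Then $U^2+V^2=M$ and $UV+VU=D_p$. Hence (4) holds with
$$G_p=\begin{pmatrix}U\\ \lambda V\end{pmatrix}\begin{pmatrix}U&\lambda V\end{pmatrix}.$$

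We bound $V$ by the argument of Powers and Størmer (1970). Work in an orthonormal eigenbasis of $V$, with eigenvalues $\nu_i$. Since $U\pm V\succeq0$, we have $U_{ii}\ge|\nu_i|$. Therefore $|(D_p)_{ii}|=2|\nu_i|U_{ii}\ge2\nu_i^2$, and so $\|V^2\|_F\le\|D_p\|_F$.

Using $\|XX^\top\|_F=\|X^\top X\|_F$, we obtain
$$\|G_p\|_F=\|U^2+\lambda^2V^2\|_F=\|M+(\lambda^2-1)V^2\|_F\le\|M\|_F+\sqrt q\,\|D_p\|_F .$$
The functions $1,\xi_1,\dots,\xi_q$ are orthonormal, so Bessel's inequality gives
$$\mathbb E_p\|G_p\|_F^2\le2\Big(\|M\|_F^2+\sum_{p=1}^q\|D_p\|_F^2\Big)\le2\,\mathbb E\|A(\xi)\|_F^2 .$$

For $k>1$ we use induction, for all orders $t$ at once. Let $\xi'$ denote the last $k-1$ rows of $\xi$. For each fixed $\xi'$, apply the case $k=1$ to the first row. This gives PSD matrices $A^{p_1}(\xi')$ of order $2t$ with
$$\mathbb E\big[A(\xi)\mid\xi_{1,p_1}=z_1,\ \xi'\big]=\sum_{I,J\subseteq\{1\}}\lambda^{-|I|-|J|}z^Iz^JA^{p_1}(\xi')[I,J]$$
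and $\mathbb E_{p_1,\xi'}\|A^{p_1}(\xi')\|_F^2\le2\,\mathbb E\|A(\xi)\|_F^2$.

For each $p_1$, apply the induction hypothesis to the function $A^{p_1}$, and split each resulting block into four blocks of order $t$. The last identity is linear in $A^{p_1}(\xi')$, so conditioning on the other pointed entries gives (4). The norm bounds multiply, which gives (5). ∎

There is a constant $\eta>0$ such that, for every even $N\ge4$, some 3-regular graph on $N$ vertices satisfies $|\partial W|\ge\eta|W|$ whenever $|W|\le N/2$ (Bollobás, 1988). Here $\partial W$ is the set of edges leaving the vertex set $W$. Fix such a graph and number its edges $1,\dots,k$, where $k=3N/2$.

Let $b_v=-1$ for one vertex and $b_v=1$ for all others. For $z\in\{-1,1\}^k$ put
$$F(z)=\sum_vb_v\,(1-z^{\partial v})=N-2-\sum_vb_vz^{\partial v}.$$
The $N$ signs $b_vz^{\partial v}$ have product $-1$, so at least one is negative. Hence $0\le F\le2N-2$. Finally, fix an integer $q$ with $q^{\eta/28}\ge2^7$. It does not depend on $N$.

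**Lemma A.3.** *If $F(\xi_p)+1=\operatorname{tr}(A(\xi)B(p))$ for all $\xi$ and $p$, with PSD matrices of order $t$, then $t\ge2^{N+1}$.*

*Proof.* *Step 1: Grigoriev's functional.* Write $b^W=\prod_{v\in W}b_v$. Define a linear functional on the functions of $z$ by
$$\Lambda(z^I)=\begin{cases}b^W&\text{if }I=\partial W\text{ with }|W|<N/3,\\0&\text{otherwise.}\end{cases}$$
The graph is connected, so such a $W$ is unique. We have $\Lambda(1)=1$ and $\Lambda(b_vz^{\partial v})=1$. Therefore $\Lambda(F+1)=-1$.

Put $d=\eta N/7$. We claim that the matrix $(\Lambda(z^Iz^J))_{|I|,|J|\le d}$ is PSD. Call $I$ and $J$ equivalent if $I\triangle J$ is of the form $\partial W$. Entries between different classes are zero. For equivalent $I,J$, expansion shows that the smaller side $W_{IJ}$ of this cut has at most $2d/\eta<N/3$ vertices.

Fix a representative $R$ of the class. The set $W_{IR}\triangle W_{JR}\triangle W_{IJ}$ has empty boundary and fewer than $N$ vertices, so it is empty. Thus $\Lambda(z^Iz^J)=b^{W_{IR}}b^{W_{JR}}$. Each class gives a PSD block of rank one, which proves the claim.

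*Step 2: choosing the pointers.* Let $\bar B=\mathbb E_pB(p)$ and restrict all matrices to the range of $\bar B$. Replace $A$ by $\bar B^{1/2}A\bar B^{1/2}$ and $B$ by $\bar B^{-1/2}B\bar B^{-1/2}$. The factorization is preserved, and $\mathbb E_pB(p)$ is now the identity. Hence
$$\mathbb E_p\operatorname{tr}B(p)\le t,\qquad\|A(\xi)\|_F\le\operatorname{tr}A(\xi)=\mathbb E_p[F(\xi_p)+1]\le2N .$$
Apply Lemma A.2. By Markov's inequality, some $p$ satisfies both
$$\operatorname{tr}B(p)\le3t\qquad\text{and}\qquad\|G_p\|_F^2\le12N^22^k .$$

*Step 3: applying the functional.* For this $p$, put
$$H_{IJ}=\lambda^{-|I|-|J|}\operatorname{tr}\big(G_p[I,J]\,B(p)\big).$$
The matrix $H$ is PSD, because $G_p$ and $B(p)$ are. By Cauchy–Schwarz,
$$|H_{IJ}|\le11Nt\,2^{k/2}\lambda^{-|I|-|J|}.$$
Averaging the factorization over the tables with $\xi_p=z$ and using (4) gives
$$F(z)+1=\sum_{I,J}H_{IJ}\,z^Iz^J .$$

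Now apply $\Lambda$. The terms with $|I|,|J|\le d$ have a nonnegative sum, since that sum is the inner product of two PSD matrices. There are at most $4^k$ other terms, and each has $|I|+|J|>d$ and $|\Lambda(z^Iz^J)|\le1$. Therefore
$$1\le11Nt\,2^{5k/2}\lambda^{-d}.$$
Here $5k/2=15N/4$ and $\lambda^d=q^{\eta N/28}\ge2^{7N}$. So $t\ge2^{13N/4}/(11N)\ge2^{N+1}$. ∎

**Construction of the Game:** For a function $\sigma$ from the subsets of $[n]$ to $\{-1,1\}$, put
$$y(\sigma)=2^{1-n}\sum_T\sigma(T)\mathbf 1_T .$$
For every $a$,
$$a^\top y(\sigma)=2^{1-n}\sum_T\sigma(T)a(T)\le2\kappa(a),\tag{6}$$
with equality exactly when $\sigma(T)a(T)\ge0$ for all $T$.

We reserve three *padding* tasks. The entry $y(\sigma)_j$ is the average of $\sigma$ over the sets containing $j$, and at most one eighth of these sets avoid all padding tasks. Hence
$$\sigma=1\text{ on all sets containing a padding task}\quad\Longrightarrow\quad y(\sigma)\in[\tfrac34,1]^n.\tag{7}$$

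A *gate* $\gamma$ is a vertex $v$ together with pointers $(p_i)_{i\in\partial v}$ for its three edges. Number the gates $1,\dots,L$, where $L=q^3N$. Besides the padding tasks, we use an input task $(i,j)$ for each $i\in[k]$ and $j\in[q]$. We also use a sum task $\mathsf s_\gamma$ and a carry task $\mathsf c_\gamma$ for each gate. This makes $n_N=qk+2L+3$ tasks. For $n\ge n_N$ the remaining tasks are *idle*.

Writing $\tau=\mathbf 1_T$, define vectors $\omega_\gamma,\omega\in\mathbb R^n$ through the linear forms
$$\omega_\gamma(T)=\sum_{i\in\partial v}\tau_{(i,p_i)}-\tau_{\mathsf s_\gamma}-2\tau_{\mathsf c_\gamma},\qquad
\omega(T)=\sum_{\gamma=1}^L4^{\gamma-1}\omega_\gamma(T)+4^L\sum_{j\text{ padding}}\tau_j .$$
Each $\omega_\gamma(T)$ is an integer in $[-3,3]$. So $\omega(T)>0$ if $T$ contains a padding task. Moreover, $\omega(T)=0$ exactly when $T$ contains no padding task and every $\omega_\gamma(T)$ is zero.

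For a table $\xi$, let $T_\xi$ contain the input tasks with $\xi_{ij}=-1$, together with the unique choice of sum and carry tasks that makes every $\omega_\gamma$ vanish. The zeros of $\omega$ are precisely the sets $T_\xi$ with arbitrary idle tasks added.

For $p\in[q]^k$, let $\gamma(v,p)$ be the gate at $v$ that agrees with $p$. Put
$$\ell_p(T)=2\sum_vb_v\,\tau_{\mathsf s_{\gamma(v,p)}},\qquad a_p=2N\omega+\ell_p,\qquad\hat a_p=a_p/\kappa(a_p).$$
In $T_\xi$, each sum task records the parity of its three inputs. Therefore
$$a_p(T_\xi)=\ell_p(T_\xi)=F(\xi_p)\ge0.\tag{8}$$

Let $\sigma(T)=1$ if $\omega(T)\ge0$, and $\sigma(T)=-1$ otherwise. Then
$$\sigma(T)\,a_p(T)\ge0\quad\text{for all }T\text{ and }p.\tag{9}$$
When $\omega(T)=0$ this is (8). Otherwise it follows from $|\omega(T)|\ge1$ and $|\ell_p(T)|\le2N$.

Finally, put $\theta_p=2^{2-n_N}/\kappa(a_p)$. Since $0<\kappa(a_p)\le2N4^{L+1}$, there is an absolute constant $C_0\ge2$ with
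$$n_N\le C_0N\qquad\text{and}\qquad\theta_p\ge8\cdot2^{-C_0N}.\tag{10}$$
We take $c=1/(2C_0)$.

**Proof of Theorem 4.1:** Let $n\ge4C_0$, and let $N$ be the largest even integer not exceeding $n/C_0$. Then $N\ge4$, $N\ge cn$ and $n_N\le n$. Put $g=12\,y(\sigma)$. Its entries are multiples of $2^{-n}$, and they lie in $[9,12]$ by (7).

By Proposition 3.1, $\mathcal E(g)$ is affinely isomorphic to the face $\Phi$ of $K_n$ on which $a^\top g$ is largest. By (6) and (9), this face contains every $\hat a_p$. Also, each function $a\mapsto a(T_\xi)$ is nonnegative on it.

Suppose that $\Phi$ has a description of size $t$. By Lemma A.1 and (8), the matrix $F(\xi_p)/\kappa(a_p)$ has a PSD factorization of order $t+1$. Rescale the factors indexed by $p$, and append a diagonal entry 1 to every factor. This gives a factorization of $F(\xi_p)+1$ of order $t+2$. Lemma A.3 yields $t\ge2^{N+1}-2\ge2^{cn}$. ∎

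**Proof of Theorem 4.2:** Let the epigraph have a description of size $t$, and write it as $\phi(\{u:M(u)\succeq0\})$. It has dimension $n+1$ and contains no line. So any direction that leaves $M$ unchanged also leaves $\phi$ unchanged. It follows that $t(t+1)/2\ge n+1$, and hence $t\ge\sqrt n$.

Put $\mu=\min\{n,\log_2(1/\delta)\}$. We claim that $t\ge2^{\mu/C_0}/16$. This is trivial if $\mu<4C_0$. Otherwise, let $N$ be the largest even integer not exceeding $\mu/C_0$. By (10), we have $n_N\le n$ and $8\delta\le\theta_p$ for all $p$.

Obtain $\sigma_\xi$ from $\sigma$ by reversing the sign on all sets that consist of $T_\xi$ and any idle tasks. These make up a fraction $2^{-n_N}$ of all sets. Put $y_\xi=y(\sigma_\xi)$. By (6)–(9),
$$y_\xi\in[0,1]^n,\qquad\rho_n(y_\xi)\le2,\qquad\hat a_p^\top y_\xi=2-\theta_pF(\xi_p).$$
In particular, the epigraph contains the points $(y_\xi,\ 2+2\delta)$.

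Every point $(y,\beta)$ of the epigraph satisfies $\beta\ge(1-\delta)\rho_n(y)\ge(1-\delta)\,\hat a_p^\top y$. Also $4\delta/(1-\delta)\le8\delta\le\theta_p$. So the affine function
$$f_p(y,\beta)=\frac{\beta}{1-\delta}-\hat a_p^\top y+\theta_p-\frac{4\delta}{1-\delta}$$
is nonnegative on the epigraph. Its value at $(y_\xi,\ 2+2\delta)$ is $\theta_p\,(F(\xi_p)+1)$. Lemmas A.1 and A.3 give $t\ge2^N\ge2^{\mu/C_0}/4$, which proves the claim.

Multiplying the two lower bounds on $t$,
$$t^2\ge\tfrac1{16}\,(n2^\mu)^{1/C_0}\ge\tfrac1{16}\min\{2^n,\ n/\delta\}^{2c}.\qquad∎$$

**Proof of Theorem 4.3:** We use the standard #P-complete problem of counting knapsack solutions. Given positive integers $w_1,\dots,w_l,b$, it asks for the number $Z$ of sets $S\subseteq[l]$ with $w(S)\le b$. Put $n=l+4$ and
$$a=(2w_1,\dots,2w_l,\ -2b-1,\ 2b+2,\ 2b+2,\ 2b+2),$$
where the last three tasks are padding. Then $a(T)\ne0$ for every nonempty $T$.

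Let $\sigma(T)$ be the sign of $a(T)$, with $\sigma(\emptyset)=1$, and put $y^*=y(\sigma)$. We have
$$y^*\in[\tfrac34,1]^n,\qquad y^*_n=1,\qquad y^*_{l+1}=1-2^{2-n}Z .$$
Near $a$, the norm $\kappa$ is linear with gradient $y^*/2$.

Consider any guess $y'\in[\frac34,1]^n$ whose entries are multiples of $2^{1-n}$, with $y'_n=1$ and $a^\top y'>0$. Put $g=12y'$ and $a'=2a/(a^\top y')$. We claim that
$$\Big(\frac{5\cdot\mathbf 1+ra'}{15},\ \frac g{15}\Big)\in\mathcal E(g)\iff y'=y^* .$$
By Proposition 3.1, the left side says that $a'$ maximizes the inner product with $y'$ over $K_n$. If $y'=y^*$, this follows from (6). Conversely, a maximizer lies on the boundary, so $a'=a/\kappa(a)$. The normal cone there is the ray through $y^*$, and $y_n'=y_n^*$ forces $y'=y^*$.

Given the assumed algorithm, the value of $Z$ is thus certified by $y'$ and a real solution of the system for $g$ that projects to the displayed point. Such a certificate can be checked in polynomial time with exact real arithmetic. We can certify every oracle answer of a $\mathrm P^{\#\mathrm P}$ computation in this way. A language whose members have real certificates verifiable in polynomial time on a real RAM belongs to $\exists\mathbb R$ (Erickson et al., 2020). ∎

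**Proof of Corollary 4.4:** Choose $N$ as in the proof of Theorem 4.1. The polytope $\operatorname{conv}\{\mathbf 1_T:\omega(T)\ge0\}$ becomes a knapsack polytope after complementing some variables. Its face $\omega=0$ contains the points $\mathbf 1_{T_\xi}$. By (8), each $\ell_p$ is nonnegative on this face and takes the value $F(\xi_p)$ at $\mathbf 1_{T_\xi}$. Lemmas A.1 and A.3 apply as before. ∎

**Proof of Proposition 5.1:** We combine the splitting of Horowitz and Sahni (1974) with the relaxed sorting networks of Goemans (2015).

There is a sorting network on $M$ inputs with $O(M\log M)$ comparators (Ajtai et al., 1983). Replace each comparator $(\alpha,\beta)\mapsto(\alpha',\beta')$ by the constraints
$$\alpha'+\beta'=\alpha+\beta,\qquad\alpha'\le\alpha,\qquad\alpha'\le\beta .$$
Write $u\leadsto\bar u$ if $\bar u$ is nondecreasing and is a possible output for the input $u$. This relation has a linear description of size $O(M\log M)$, and it holds when $\bar u$ is $u$ sorted.

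At each comparator, $(\alpha,\beta)$ is a convex combination of $(\alpha',\beta')$ and $(\beta',\alpha')$. Hence $u\leadsto\bar u$ implies $\varphi(u)\le\varphi(\bar u)$ for every symmetric convex function $\varphi$. One such function is $\Gamma(u)=\sum_{i<j}|u_i-u_j|$, which is linear on nondecreasing vectors.

Split the tasks into two halves. Let $u$ list the numbers $a(T)$ for the subsets of the first half, and let $v$ list the numbers $-a(T)$ for the subsets of the second. With $(u,v)$ denoting concatenation,
$$2^n\kappa(a)=\Psi(u,v):=\sum_{i,j}|u_i-v_j|=\Gamma((u,v))-\Gamma(u)-\Gamma(v).$$
The function $\Psi$ is convex and symmetric in each argument. Consider the system
$$u\leadsto\bar u,\qquad v\leadsto\bar v,\qquad(\bar u,\bar v)\leadsto\bar w,\qquad\Gamma(\bar w)-\Gamma(\bar u)-\Gamma(\bar v)\le2^n .$$
It is linear, because $\bar u,\bar v,\bar w$ are nondecreasing. The left side of the last inequality is at least $\Psi(\bar u,\bar v)\ge\Psi(u,v)$, with equality under exact sorting. So the system describes $K_n$, and its size is $O(n2^{n/2})$.

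The claim for $\mathcal E(g)$ follows because it is an affine copy of a face. Linear programming duality turns a linear description of $K_n$ of size $t$ into one of the epigraph of $\rho_n$ of size $t+1$. The cube adds $2n$ inequalities. ∎

**Proof of Proposition 5.2:** This is a standard sampling argument. Let $T$ be a uniform random subset of $[n]$ and put $\Sigma=\mathbb E[\mathbf 1_T\mathbf 1_T^\top]$. The variable $X=a(T)$ is an affine function of independent random signs, so $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality then gives $(a^\top\Sigma a)^{1/2}\le\sqrt3\,\kappa(a)$.

Draw independent copies $T_1,\dots,T_M$ and put $\hat\kappa(a)=\frac1M\sum_i|a(T_i)|$. Let $\chi_i$ be independent random signs. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991), which each cost a factor 2, give the first step in
$$\mathbb E\sup_{a\in K_n}|\hat\kappa(a)-\kappa(a)|\le4\,\mathbb E\sup_{a\in K_n}\Big|\frac1M\sum_i\chi_i\,a(T_i)\Big|\le4\sqrt3\ \mathbb E\Big\|\frac1M\sum_i\chi_i\Sigma^{-1/2}\mathbf 1_{T_i}\Big\|_2\le4\sqrt{\frac{3n}M}.$$

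For $M=\lceil192n/\delta^2\rceil$, some sample therefore satisfies $|\hat\kappa-\kappa|\le\frac\delta2\kappa$ everywhere. The support function of $\{\hat\kappa\le1\}$ lies between $\rho_n/(1+\delta/2)$ and $\rho_n/(1-\delta/2)$, so it is a $\delta$-approximation. The ball $\{\hat\kappa\le1\}$ has a linear description of size $2M+1$, and duality finishes the proof as above. ∎

**Proof of Proposition 5.3:** If the risk premium is $\theta\,\mathbf 1^\top y$ with $\theta\in[0,1]$, the equilibrium argument of Proposition 3.1 gives the unique marginals $(\frac{5+\theta}{15}\mathbf 1,\ g/15)$. In part 1 the premium is zero.

In part 2, $X=\tilde a^\top y$ has mean zero and $|X|\le\mathbf 1^\top y$. The choices $\zeta=\pm\mathbf 1^\top y$ bound its CVaR by $\theta\,\mathbf 1^\top y$. Equality holds when $\tilde a=\theta\mathbf 1$ with probability $\varepsilon$ and $\tilde a=-\varepsilon\theta\mathbf 1/(1-\varepsilon)$ otherwise.

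For part 3, the proof of Proposition 3.1 applies to any norm that satisfies (3), and so to $\|\cdot\|_1$. Since $g$ is positive, the face of the $\ell_1$ ball on which $a^\top g$ is largest is the convex hull of at most $n$ unit vectors. ∎
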